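# Which Candidate Wins in Latent Supervised Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change-line estimator of Wei and Kosorok (2013) generates candidate directions from $K$-means clusters, "boosts" each by a modified sliced inverse regression, and keeps the boosted direction of highest likelihood. This article asks which candidate the final estimate comes from. For Gaussian covariates in dimension $d\ge4$ and fixed slices, it comes from a candidate that is asymptotically *orthogonal* to the true direction and whose fitted split isolates a vanishing fraction of the sample. As a consequence, the estimated direction agrees to first order with ordinary sliced inverse regression. This yields the joint limit law of direction and intercept, and shows that boosting improves the exact rate from $n^{-1/(d-1)}$ to $n^{-1/2}$. If the intercept used for boosting is held at a sufficiently extreme constant instead of being fitted, the exact rate improves again, to $n^{-d/(2d-2)}$. If it is held at its true value, the gain in rate is lost altogether.

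KEY WORDS: Change-plane model; Darling–Erdős phenomenon; $K$-means; Sieve maximum likelihood estimation; Sliced inverse regression.

## 1. INTRODUCTION

In change-line classification, a hyperplane divides the covariate space into two classes, and the class is observed only through a continuous surrogate. Maximizing the likelihood over all hyperplanes is expensive, so Wei and Kosorok (2013), hereafter WK, maximize it over a short list of directions built in two stages. A *simple sieve* of candidates is first computed from the covariates alone. Each candidate is then *boosted*: its best split of the sample is found, and sliced inverse regression (SIR) is run with that split added to the slices. WK observed that boosting helps, suggested that it may accelerate convergence, and left the rate and the limit law open.

The final estimate is thus the boosted image of some candidate, which will be called its *parent*. Which candidate is it? One would expect a candidate that was already close to the true direction $\omega_0$. For Gaussian covariates in dimension $d\ge 4$, the opposite holds. The parent is asymptotically orthogonal to $\omega_0$. Deleting every candidate within $89^\circ$ of $\pm\omega_0$ leaves the estimator unchanged with probability tending to one, while keeping only those candidates destroys its rate.

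The reason is a count of dimensions. Boosting with a nondegenerate split is biased unless the candidate is near a pole $\pm\omega_0$ or near the equator $\omega_0^\perp$. Among order $n$ scattered candidates, the one nearest a pole is at distance $n^{-1/(d-1)}$, but about $\sqrt n$ lie within $n^{-1/2}$ of the equator. What these equatorial candidates produce depends on the intercept used to split the sample. The exact rates proved below are as follows.

| Sieve | Error of the direction | For $d=5$ |
|---|---|---|
| Simple | $n^{-1/(d-1)}$ | $n^{-1/4}$ |
| Boosted with the true intercept | $n^{-1/(d-1)}$ | $n^{-1/4}$ |
| Boosted with fitted intercepts (WK) | $n^{-1/2}$, equivalent to SIR | $n^{-1/2}$ |
| Boosted with a fixed extreme intercept | $n^{-d/(2d-2)}$ | $n^{-5/8}$ |

Throughout, the same sample is used for clustering, boosting and maximization.

Section 2 states the model and Section 3 reviews related work. Section 4 defines the estimators and computes the population effect of boosting. Section 5 treats the WK estimator and Section 6 treats prescribed intercepts. Section 7 is a discussion. The supporting lemmas are proved in the Appendix.

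## 2. THE MODEL

The pairs $(X_i,Y_i)$, $i\le n$, are iid copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$
Y\mid X\sim\begin{cases}P_1=N(\mu_1,\sigma_1^2),&\omega_0^TX\ge\gamma_0,\\ P_2=N(\mu_2,\sigma_2^2),&\omega_0^TX<\gamma_0.\end{cases}\tag{1}
$$
Here $|\omega_0|=1$, $\sigma_1,\sigma_2>0$ and $P_1\neq P_2$. All parameters are unknown and do not vary with $n$.

Put $Z=\omega_0^TX$ and $\Pi=I-\omega_0\omega_0^T$. A unit vector is decomposed as
$$
\omega=t\,\omega_0+r\,u,\qquad t=t(\omega)=\omega^T\omega_0,\quad r=r(\omega)=|\Pi\omega|,
$$
with $u$ a unit vector orthogonal to $\omega_0$. Thus $r$ measures the error of a direction and $|t|$ its distance from the equator. The pairs $(\omega,\gamma)$ and $(-\omega,-\gamma)$ are identified, and estimates are signed so that $t\ge0$.

The standard normal density and distribution function are $\phi$ and $\Phi$. The empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The relation $U_n\asymp_Pa_n$ means that $U_n/a_n$ and $a_n/U_n$ are both $O_P(1)$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive nonrandom constants that may change from line to line.

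## 3. RELATED WORK

WK introduced the boosted sieve and stated its consistency. Wei and Kosorok (2018) gave a consistency result for an SIR-based sieve in a Cox model. I know of no rate or limit law for these sieve estimators.

Later theory concerns estimators that search the whole parameter space. Kang et al. (2022) obtain the rate $1/n$ and a compound Poisson type limit for least squares, and Deng, Cai, and Zeng (2022) obtain the rate $1/n$ in the Cox model. Smoothed criteria are studied by Seo and Linton (2007) and, in Bayesian form, by Ohnishi and Li (2026). Those results do not transfer to a sieve estimator, whose accuracy turns out to be limited by the contents of the sieve.

Several ingredients below are classical. SIR and its root-$n$ theory are due to Li (1991) and Duan and Li (1991). When there is no change-point, the untrimmed likelihood ratio diverges and its maximizer drifts to the ends of the sample (Darling and Erdős 1956; Andrews 1993; Csörgő and Horváth 1997). Lemma 4 is a version of this fact that holds for all equatorial directions at once. Merge-and-split moves are a familiar device for $K$-means (Nielsen and Nock 2014). The resampling step in Theorem 2 is in the style of exchangeable-pair proofs of Poisson approximation (Chatterjee, Diaconis, and Meckes 2005).

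## 4. METHODOLOGY

### 4.1 The Likelihood

A pair $(\omega,\gamma)$ defines the split $B=1\{\omega^TX\ge\gamma\}$. As in WK, a split is admissible if both sides contain at least two observations. Let $n_j$ and $\hat\sigma_j^2$ be the size and the empirical variance of $Y$ on side $j$, and let $\hat\sigma^2$ be the overall empirical variance. Up to an additive constant, twice the profile log-likelihood is
$$
\Lambda_n(\omega,\gamma)=n\log\hat\sigma^2-n_1\log\hat\sigma_1^2-n_2\log\hat\sigma_2^2\ \ge 0 .
$$
The *fitted intercept* $\hat\gamma(\omega)$ maximizes $\Lambda_n(\omega,\cdot)$ over admissible splits. The *sieve estimator* over a finite set $\Omega$ maximizes $\Lambda_n$ over admissible splits with $\omega\in\Omega$. Any maximizer may be used.

### 4.2 The Two Sieves

Partition $X_1,\dots,X_n$ into $K$ nonempty clusters. For each division of a cluster into two nonempty parts, normalize the difference of the two part means. These unit vectors, with both signs, form the simple sieve $\Omega_n$. Clusters with more than two points may first be replaced by subsets, which affects nothing below.

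Next, divide the real line into intervals $I_1,\dots,I_H$, and let $S$ be the index of the slice containing $Y$. Let $\hat\Sigma$ be the sample covariance of $X$. Let $\hat V_0$ and $\hat V(\omega,\gamma)$ be the between-group sample covariances of $X$ when the groups are defined by $S$ and by $(S,B)$, respectively. The SIR estimate $\hat\omega_{\rm SIR}$ is the leading unit eigenvector of $\hat\Sigma^{-1}\hat V_0$. The boosted direction $\hat b(\omega,\gamma)$ is the leading unit eigenvector of $\hat\Sigma^{-1}\hat V(\omega,\gamma)$.

The WK estimator $(\hat\omega_n,\hat\gamma_n)$ is the sieve estimator over
$$
\{\hat b(\omega,\hat\gamma(\omega)):\omega\in\Omega_n\}.\tag{2}
$$
A *parent* is any $\omega^*\in\Omega_n$ whose boosted direction is $\hat\omega_n$.

The assumptions are these.

**(A1)** $X\sim N(0,I_d)$, with $d\ge2$ fixed.

**(A2)** The slices are fixed intervals of positive length, and $P_1(I_h)\ne P_2(I_h)$ for some $h$.

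**(A3)** $K/n\to\kappa\in(0,1)$. The within-cluster sum of squares cannot be lowered by merging two clusters and turning one point of a third into a singleton.

Assumption (A1) is the design of the WK simulations, and Remark 2 relaxes it. Every global $K$-means minimizer has the property in (A3), and WK recommend $\kappa=1/10$.

Write $p_h=P(S=h)$, $a_h=E(Z\mid S=h)$, and
$$
\lambda=\sum_hp_ha_h^2,\qquad \pi_0=\min_{j,h}P_j(I_h),\qquad \nu(\gamma)=\frac{\phi(\gamma)^2}{\Phi(\gamma)\Phi(-\gamma)}.
$$
Under (A1) and (A2), $0<\lambda<1$ and $\pi_0>0$. Also $\nu(\gamma)\to0$ as $|\gamma|\to\infty$.

### 4.3 What Boosting Does

Let $\hat p_h$ be the proportion of the sample in slice $h$. Within that slice, let $\hat D_h$ be the sample covariance of $X$ and $B$, and $\hat v_h$ the sample variance of $B$. The analysis of variance identity gives
$$
\hat V(\omega,\gamma)=\hat V_0+\hat\Delta,\qquad \hat\Delta=\sum_h\hat p_h\frac{\hat D_h\hat D_h^T}{\hat v_h},\tag{3}
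$$
where terms with $\hat v_h=0$ are omitted. The population version is
$$
V(\omega,\gamma)=\lambda\omega_0\omega_0^T+\sum_hp_hD_hD_h^T/v_h .
$$

**Proposition 1.** *Assume (A1) and (A2). For $\omega\neq\pm\omega_0$,*
$$
|u^TV(\omega,\gamma)\,\omega_0|\ge4\pi_0^3\,\phi(\gamma)^2\,|t|\,r .\tag{4}
$$
*If $t=0$, then $V(\omega,\gamma)=\lambda\omega_0\omega_0^T+\nu(\gamma)\,uu^T$.*

*Proof.* Let $F(z)=E(B\mid Z=z)=\Phi((tz-\gamma)/r)$. Since $\Pi X$ is independent of $(Z,Y)$, the vector $D_h$ lies in the span of $\omega_0$ and $u$, with
$$
u^TD_h=E\{\phi((tZ-\gamma)/r)\mid S=h\},\qquad \omega_0^TD_h=\operatorname{cov}\{Z,F(Z)\mid S=h\}.\tag{5}
$$
Without the conditioning, these quantities equal $r\phi(\gamma)$ and $t\phi(\gamma)$. The conditional density of $Z$ given $S=h$ is at least $\pi_0\phi$, so $u^TD_h\ge\pi_0r\phi(\gamma)$.

The covariance in (5) is half the mean of $(Z-Z')\{F(Z)-F(Z')\}$ for two independent draws from that density. This product always has the sign of $t$. Hence $\omega_0^TD_h$ has the sign of $t$ and magnitude at least $\pi_0^2|t|\phi(\gamma)$. Since $v_h\le1/4$, (4) follows. If $t=0$, then $D_h=\phi(\gamma)u$ and $v_h=\Phi(\gamma)\Phi(-\gamma)$. □

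*Remark 1.* The proof of Lemma 3 in WK asserts that $\hat b(\omega,\gamma)\to\omega_0$ uniformly over all $\omega$ and bounded $\gamma$. By (4), $\omega_0$ is not even an eigenvector of $V(\omega,\gamma)$ unless $\omega$ is polar or equatorial. That proof identifies the limit of a cell mean with $E\{E(X\mid Y)\mid S,B\}$, whereas the limit is $E(X\mid S,B)$. Under (A1)–(A3), Theorem 1 recovers consistency by a different route.

## 5. RATE AND LIMIT LAW

Let $k_{12}=\mathrm{KL}(P_1\|P_2)$ and $k_{21}=\mathrm{KL}(P_2\|P_1)$ be the Kullback–Leibler divergences between the components. Set $z_0=\Phi^{-1}\{k_{21}/(k_{12}+k_{21})\}$.

**Theorem 1.** *Assume Model (1) and (A1)–(A3).*

*(a) If $d\ge3$, the sieve estimator over $\Omega_n$ has error $r\asymp_Pn^{-1/(d-1)}$.*

*(b) For every $d\geq 2$, the WK estimator satisfies $|\hat\omega_n-\omega_0|+|\hat\gamma_n-\gamma_0|=O_P(n^{-1/2})$.*

*(c) If $d\ge4$, every choice of parent $\omega^*$ satisfies*
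$$
\omega_0^T\omega^*=o_P(n^{-1/4}),\qquad|\hat\gamma(\omega^*)|\to\infty\ \text{ in probability}.
$$
*Moreover, $\hat\omega_n-\hat\omega_{\rm SIR}=o_P(n^{-1/2})$, and*
$$
\sqrt n\,(\hat\omega_n-\omega_0,\ \hat\gamma_n-\gamma_0)\rightsquigarrow(G,\ z_0|G|),\qquad G\sim N\Big(0,\frac{1-\lambda}{\lambda}\,\Pi\Big).\tag{6}
$$

The limit of the intercept is a multiple of a $\chi_{d-1}$ variable. It vanishes when the variances are equal, and it is one-sided whenever $k_{12}\neq k_{21}$.

*Proof of Theorem 1.* Lemma 5 shows that a sieve estimator is as accurate, in order of magnitude, as the best direction in its sieve, up to a term $n^{-1}\log^7n$. Lemma 1(c) gives $\min_{\Omega_n}r\asymp_Pn^{-1/(d-1)}$. This proves (a).

By Lemma 1(c), some candidate has $|t|=O_P(n^{-1/2})$. By Lemma 4, its fitted intercept diverges in probability. By Lemma 8, its boosted direction is then within $o_P(n^{-1/2})$ of $\hat\omega_{\rm SIR}$, which is root-$n$ consistent by Lemma 7(a). Lemma 5 now gives (b).

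For (c), fix $M$ and $\epsilon>0$. On the event $|\hat\gamma(\omega^*)|\le M$, Lemma 6 and part (b) give
$$
|t(\omega^*)|\,r(\omega^*)\le C\,r(\hat\omega_n)+O_P(n^{-1/2})=O_P(n^{-1/2}).
$$
Because $t^2+r^2=1$, there is an $M'$ such that, for large $n$,
$$
P\{|\hat\gamma(\omega^*)|\le M\}\le\epsilon+P\Big\{\min_{\Omega_n}r\le \frac{M'}{\sqrt n}\Big\}+P\Big\{\inf_{|t(\omega)|\le M'/\sqrt n}|\hat\gamma(\omega)|\le M\Big\}.
$$
The first probability on the right tends to zero by Lemma 1(c), since $d\ge4$. The second tends to zero by Lemma 4. Hence $|\hat\gamma(\omega^*)|\to\infty$ in probability.

Lemma 8 now gives both $t(\omega^*)=o_P(n^{-1/4})$ and the equivalence with SIR. Lemma 7(a) gives the limit $G$. Since $|G|>0$ almost surely, the last assertion of Lemma 5 applies, and $\hat\gamma_n-\gamma_0=\{z_0+o_P(1)\}\,r(\hat\omega_n)$. This proves (6). □

**Corollary 1.** *Let $d\ge4$ and $0<t_0<1$. With high probability, deleting the candidates with $|t|\ge t_0$ does not change the set of maximizers over (2). If only those candidates are kept, the resulting error $r$ satisfies $n^{-1/(d-1)}/r=O_P(1)$.*

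*Proof.* The first claim follows from Theorem 1(c). By Lemma 8, with high probability the fitted intercepts of all candidates with $|t|\ge t_0$ lie in a fixed bounded interval. Lemmas 6 and 1(c) then give the second claim. □

*Remark 2.* Parts (b) and (c) use only two properties of the simple sieve: $\min|t|=O_P(n^{-1/2})$ and, for (c), $\sqrt n\min r\to\infty$ in probability. They therefore also hold for $N$ independent uniform candidates whenever $\sqrt n\le N=o(n^{(d-1)/2})$.

Theorem 1 also holds for any nondegenerate Gaussian $X$ with covariance $\Sigma$, when read in whitened coordinates. The likelihood and the boosting step are affine equivariant, and the clustering metric is equivalent to the whitened one. A whitened mean-difference direction $\theta$ gives the candidate $\Sigma\theta/|\Sigma\theta|$, whose density is bounded above and below when $\theta$ is uniform. Lemma 1(c) therefore follows by the same proof with different constants.

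## 6. BOOSTING WITH A PRESCRIBED INTERCEPT

In Theorem 1, the fitted intercepts diverge, and so the $\sqrt n$ or so equatorial candidates all return essentially the SIR estimate. With a fixed intercept they can instead scatter around it, at the scale of its own error. The likelihood then selects one whose displacement nearly cancels that error.

**Theorem 2.** *Assume Model (1), (A1)–(A3) and $d\ge4$. Replace the intercepts $\hat\gamma(\omega)$ in (2) as described below, leave the final maximization unchanged, and call the result $(\tilde\omega_n,\tilde\gamma_n)$.*

*(a) If all intercepts equal a constant $g$ with $\nu(g)<\lambda$, then*
$$
|\tilde\omega_n-\omega_0|\asymp_P\delta_n:=n^{-d/(2d-2)},\qquad\tilde\gamma_n-\gamma_0=O_P(\delta_n),
$$
*and every parent has $t=O_P(n^{-1/2})$.*

*(b) If the intercepts are chosen in any way from a fixed compact interval on which $\nu>\lambda$, then $|\tilde\omega_n-\omega_0|\asymp_Pn^{-1/(d-1)}$.*

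Part (a) applies whenever $|g|$ is large enough. Part (b) applies to the true intercept and to any short interval around it. To see this, let $B_0=1\{Z\ge\gamma_0\}$. Then $a_S=E\{E(Z\mid B_0)\mid S\}$ and $\operatorname{var}E(Z\mid B_0)=\nu(\gamma_0)$. Since $S$ does not determine $B_0$, it follows that $\lambda<\nu(\gamma_0)$.

*Proof of Theorem 2.* For (a), write $\nu=\nu(g)$ and $R=Z-a_S$, and define
$$
\xi_n=\lambda^{-1}\mathbb P_n\{(a_S-\lambda Z)\,\Pi X\},\qquad\rho=\frac{\nu(1-\lambda)}{\lambda-\nu}>0,\tag{7}
$$
$$
\eta_n(u)=\frac{\nu}{\lambda-\nu}\Big[u^T\xi_n+\frac{\mathbb P_n\big\{R\,(1\{u^TX\ge g\}-\Phi(-g))\big\}}{\phi(g)}\Big],
$$
$$
T_n(\omega)=\xi_n+\{\rho t+\eta_n(u)\}\,u .\tag{8}
$$
Lemma 7(b) shows that $\Pi\hat b(\omega,g)=T_n(\omega)+o_P(\delta_n)$, uniformly over $|t|\le Mn^{-1/2}$ for each fixed $M$. Here $d\ge4$ ensures $\delta_n\ge n^{-2/3}$. The main task is to prove
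$$
\min_{\omega\in\Omega_n}|T_n(\omega)|\asymp_P\delta_n.\tag{9}
$$

*The set of successful directions.* Let $\mathcal E_M$ be the event that $M^{-1}\le\sqrt n|\xi_n|\le M$ and $\sqrt n\sup_u|\eta_n(u)|\le M$. The summands in $\xi_n$ and $\eta_n$ have mean zero. By the central limit theorem and Lemma 2, $\liminf_n P(\mathcal E_M)\to1$ as $M\to\infty$.

Fix $x>0$. On $\mathcal E_M$ and for large $n$, the inequality $|T_n(\omega)|\le x\delta_n$ forces $|t|\le3M/(\rho\sqrt n)$. The uniform probability on the sphere, written vol, is proportional to $(1-t^2)^{(d-3)/2}\,dt\,du$. For each $u$, substitute $\tau=\rho t+\eta_n(u)$, and then use polar coordinates $y=\tau u$ in $\omega_0^\perp$. This gives
$$
\operatorname{vol}\{|T_n|\le x\delta_n\}\asymp\int_{|y+\xi_n|\le x\delta_n}|y|^{2-d}\,dy\asymp(x\delta_n)^{d-1}|\xi_n|^{2-d}\asymp\frac{x^{d-1}}n.\tag{10}
$$
The constants depend on $M$ but not on $x$, and no smoothness of $\eta_n$ is needed. It remains to handle the dependence between $T_n$ and the candidates.

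*Lower bound in (9).* For an index set $A$, let $T_n^A$ be (8) with the summands indexed by $A$ deleted. Each summand is bounded by $C(1+|X_i|^2)$. With high probability, deleting any $\log n$ of them changes $\xi_n$, $\eta_n$ and $T_n$ by $O(n^{-1}\log^2n)=o(\delta_n)$, uniformly. So if $\mathcal E_M$ holds and a direction $\omega$ built from $A$ has $|T_n(\omega)|\le x\delta_n$, then $|T^A_n(\omega)|\le2x\delta_n$ and the reduced sums satisfy $\mathcal E_{2M}$.

The reduced sums are independent of $X_A=(X_i)_{i\in A}$. By rotation invariance, each mean-difference direction of $X_A$ is uniform given the diameter of $X_A$. Applying (10) to $T_n^A$ and using Lemma 1(a) gives
$$
P\Big\{\mathcal E_M,\ \min_{\Omega_n}|T_n|\le x\delta_n\Big\}\le o(1)+\frac{C_Mx^{d-1}}n\sum_{|A|\ge2}2^{|A|}P(\operatorname{diam}X_A\le C_0n^{-1/d})\le o(1)+C_M'x^{d-1}.
$$
Let $n\to\infty$, then $x\to0$, then $M\to\infty$.

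*Upper bound in (9).* Take $\mathcal G$ and $\theta_1,\dots,\theta_J$ from Lemma 1(b). Changing one $\theta_j$ changes the function $T_n$ by at most $C/n$, uniformly.

Let $F$ be the event that $\mathcal E_M$ holds and $|T_n(\theta_j)|>3x\delta_n$ for all $j$. Let $F_j$ be the event that $j$ is the one and only index with $|T_n(\theta_j)|\le2x\delta_n$. The events $F_j$ are disjoint.

Draw an independent uniform direction $\theta'$. If $F$ holds and $|T_n(\theta')|\le x\delta_n$, then for large $n$ the sample obtained by replacing $\theta_j$ with $\theta'$ satisfies $F_j$. Given $\mathcal G$, that sample has the same law as the original. By (10),
$$
1\ge\sum_{j\le J}P(F_j\mid\mathcal G)\ge J\,\frac{c_Mx^{d-1}}n\,P(F\mid\mathcal G).
$$
With high probability, $J\ge cn$ and all $\theta_j$ belong to $\Omega_n$. Therefore
$$
P\Big\{\mathcal E_M,\ \min_{\Omega_n}|T_n|>3x\delta_n\Big\}\le o(1)+C_Mx^{1-d},
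$$
which completes the proof of (9).

*Conclusion of (a).* The minimizer in (9) has $t=O_P(n^{-1/2})$, so its boosted direction has error $O_P(\delta_n)$. Lemma 5 gives the upper bounds. For a parent $\omega^*$, Lemma 6 then gives $|t|r=O_P(n^{-1/2})$. Lemma 1(c) excludes $r=O_P(n^{-1/2})$, so $t=O_P(n^{-1/2})$. Hence $r(\tilde\omega_n)=|T_n(\omega^*)|+o_P(\delta_n)$, and (9) gives the lower bound.

*Proof of (b).* By Proposition 1, at $t=0$ the leading eigenvalue of $V$ is simple and its eigenvector is $u$. By continuity, compactness and the first assertion of Lemma 6, there is $t_0>0$ such that, with high probability, $r(\hat b)\ge1/2$ whenever $|t|\le t_0$. For $|t|>t_0$, Lemma 6 gives $r(\hat b)\ge c\,r(\omega)-O_P(n^{-1/2})$.

In the other direction, (5) gives $u^TD_h\le r\phi(\gamma)/p_h$. Thus $V=\alpha\omega_0\omega_0^T+O(r)$ with $\alpha\ge\lambda$, and $r(\hat b)\le C\,r(\omega)+O_P(n^{-1/2})$. By Lemma 1(c), the best boosted direction has error $\asymp_Pn^{-1/(d-1)}$. Lemma 5 finishes the proof. □

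## 7. DISCUSSION

For $d\geq4$, boosting does accelerate the simple sieve, as WK suspected. The acceleration comes from candidates that carry almost no information about the classes. With fitted intercepts these candidates reproduce SIR, so the same first-order accuracy is available from one eigenvector computation and one search over intercepts. With a fixed extreme intercept they give a faster rate than either SIR or the simple sieve, although still slower than the rate $1/n$ of a full search.

The published simulations can be read in this light. In the stochastically ordered setting of WK's Table 3 ($n=200$, $d=25$), the errors of the simple sieve, SIR and the boosted sieve are 0.91, 0.34 and 0.31. This is the pattern Theorem 1 suggests. In their Table 2 ($n=100$, $d=5$), the errors are 0.20, 0.19 and 0.11. There the sieve has roughly $10^4=n^{(d-1)/2}$ members, which is the boundary in Remark 2 at which polar candidates can still compete.

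The theorems assume fixed slices, and so do not cover the choice $H=n/10$ that WK use in practice. For $d=2,3$, only the upper bound in Theorem 1(b) is proved for the boosted estimator. Gaussian covariates are used in an essential way, since they make equatorial splits independent of the surrogate. Other elliptical designs may behave differently.

## APPENDIX: PROOFS

Model (1) and (A1)–(A3) are in force. Half-spaces may be open or closed. For a split $(\omega,\gamma)$, write
$$
q=\Phi(-|\gamma|),\qquad s=\sqrt n\,|t|.
$$
Exchanging the two sides changes neither $\Lambda_n$ nor $\hat V$, so in Lemmas 3 and 8 it is assumed that $EB=q$. Stochastic order symbols are uniform over the stated ranges. For example, $O_P(q^{3/8})$ means $q^{3/8}$ times a single tight sequence.

**Lemma 1.** *Let $\ell=n^{-1/d}$.*

*(a) There is $C_0$ such that, with high probability, every cluster has diameter at most $C_0\ell$ and at most $\log n$ points. Also,*
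$$
\sum_{A\subset\{1,\dots,n\},\,|A|\ge2}2^{|A|}P(\operatorname{diam}X_A\le C_0\ell)\le Cn .
$$

*(b) There are a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable integer $J$, and directions $\theta_1,\dots,\theta_J$ that are iid uniform given $\mathcal G$. Given $\mathcal G$, they determine the sample, and each affects only two observations, whose covariates stay in the unit ball. With high probability, $J\ge cn$ and all $\theta_j\in\Omega_n$.*

*(c) $\min_{\Omega_n}r\asymp_Pn^{-1/(d-1)}$ and $\min_{\Omega_n}|t|=O_P(1/n)$.*

*Proof.* Merging clusters of sizes $m,m'$ with centroids $z,z'$ raises the sum of squares by $mm'|z-z'|^2/(m+m')$. Detaching a point $x$ from a cluster with centroid $z$ lowers it by at least $|x-z|^2$.

(a) Choose a ball whose complement has probability less than $\kappa/4$. At most $\kappa n/4$ clusters have more than $4/\kappa$ points. So with high probability, at least $\kappa n/3$ clusters have at most $4/\kappa$ points and lie in the ball. Cover the ball by fewer than $\kappa n/6$ cubes of side $O(\ell)$. Some cube contains three of their centroids. Hence, for any given cluster, two other clusters can be merged at cost $O(\ell^2)$. By (A3), every point is within $O(\ell)$ of its centroid.

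The density of $X$ is bounded, so $P(\operatorname{diam}X_A\le C_0\ell)\le(C/n)^{m-1}$ when $|A|=m$. The expected number of such sets is at most $nC^m/m!$. Taking $m=\lceil\log n\rceil$ bounds the cluster sizes. Summing with weights $2^m$ gives the displayed bound.

(b) The number of pairs at distance at most $c_0\ell$ has mean at most $Cc_0^dn$ and variance $O(n)$. For small $c_0$, with high probability fewer than $n-K$ points belong to such a pair. At least $n-K$ points lie in clusters that are not singletons. So some cluster has diameter greater than $c_0\ell$, and detaching one of its points gains more than $c_0^2\ell^2/4$.

Consider the cubes of a grid of side $2(C_0+c_0)\ell$ that lie inside the unit ball. Call a cube *good* if it contains exactly two sample points, at most $c_0\ell/2$ apart, whose midpoint is within $c_0\ell/4$ of its center. There are order $n$ cubes, each good with probability bounded away from zero. Moving one observation changes the number $J$ of good cubes by at most two. The bounded differences inequality gives $J\ge cn$ with high probability.

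The two points in a good cube are farther than $C_0\ell$ from all others. By (a), they form either one cluster or two singletons. Two singletons could be merged at cost at most $c_0^2\ell^2/8$, which together with the gain above contradicts (A3). So the direction $\theta_j$ from the lower-indexed point to the other belongs to $\Omega_n$.

Let $\mathcal G$ record the cube containing each observation, which cubes are good, the midpoint and separation of each good pair, all other covariates, and all standardized errors in (1). Rotating a good pair about its midpoint preserves this information. It also preserves the Gaussian density, because $|x|^2+|x'|^2$ depends only on the midpoint and the separation. The $\theta_j$ are therefore conditionally iid uniform.

(c) The upper bounds follow from (b). A mean-difference direction is uniform given the diameter of its point set, so (a) gives $P(\min_{\Omega_n}r\le x)\le o(1)+Cnx^{d-1}$. □

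**Lemma 2.** *Let $A$ range over half-spaces of $\mathbb R^d$ and intersections of two half-spaces. Let $|f(x,y)|\le C(1+|x|^2+y^2)$. For $1/n\le\delta\le1$,*
$$
E\sup_{P(A)\le\delta}|\mathbb G_nf1_A|\le C\big\{\delta^{7/16}\sqrt{\log(e/\delta)}+n^{-1/2}\log^2n\big\}.\tag{A.1}
$$
*Furthermore,*
$$
\mathbb G_nf1_A=O_P\{P(A)^{3/8}\}\quad\text{over }P(A)\ge n^{-3/5},\tag{A.2}
$$
*and for $f\in\{1,y,y^2\}$, over all $A$,*
$$
|(\mathbb P_n-P)f1_A|\le o_P(1)P(A)+O_P(n^{-1}\log^7n).\tag{A.3}
$$

*Proof.* Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014) concerns a VC-type class $\mathcal F$ with envelope $F$ and $\sup_{\mathcal F}Pf^2\le\sigma^2\le PF^2$. It states that
$$
E\|\mathbb G_n\|_{\mathcal F}\le C\big\{\sigma\sqrt L+n^{-1/2}\|\max_{i\le n}F(X_i,Y_i)\|_2\,L\big\},\qquad L=\log(C\|F\|_2/\sigma).
$$
The sets $A$ form a VC class, and the norm of the maximum is $O(\log n)$. Hölder's inequality gives $Pf^21_A\le CP(A)^{7/8}$, proving (A.1). Dividing (A.1) by $\delta^{3/8}$ and summing over dyadic $\delta\ge n^{-3/5}$ gives a bounded sum, proving (A.2).

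For $f\in\{1,y,y^2\}$, one has $Pf^21_A\le CP(A)$. The same dyadic argument gives $|\mathbb G_nf1_A|\le O_P(\log^3n)\{P(A)^{1/2}+n^{-1/2}\}$. Then (A.3) follows from
$$
\log^3n\,\sqrt{P(A)/n}\le P(A)/\log n+n^{-1}\log^7n.\qquad □
$$

**Lemma 3.** *(a) Over admissible splits with $q<n^{-3/5}$, $n\mathbb P_nB=O_P(n^{2/5})$ and $\Lambda_n=O_P(n^{2/5}\log n)$.*

*(b) Over $q\ge n^{-3/5}$, for $f\in\{Y,\,Y^2,\,1\{S=h\},\,Z1\{S=h\}\}$,*
$$
\sqrt n\,|\operatorname{cov}(f,B)|\le Csq^{7/8},\qquad\sqrt n\,|\operatorname{cov}_n(f,B)-\operatorname{cov}(f,B)|=O_P(q^{3/8}).\tag{A.4}
$$
*With high probability, over the same range,*
$$
c\sqrt{\Lambda_n}\le\sqrt{n/q}\;\big|\operatorname{cov}_n\{(Y,Y^2),B\}\big|\le C\sqrt{\Lambda_n}.\tag{A.5}
$$
*In particular, $\sqrt{\Lambda_n}\le Csq^{3/8}+O_P(q^{-1/8})$.*

*(c) Over all $\omega$, $\sqrt{\Lambda_n(\omega,0)}\ge cs-O_P(1)$.*

*Proof.* (a) The small side is contained in a half-space of probability $n^{-3/5}$. By (A.2), it has $k=O_P(n^{2/5})$ points. With high probability all gaps between the $Y_i$ exceed $n^{-3}$, so its variance is at least $n^{-7}$. Its contribution $k\log(\hat\sigma^2/\hat\sigma_1^2)$ is therefore at most $O_P(k\log n)$. Since $\max Y_i^2=O_P(\log n)$, the variance on the other side is $\hat\sigma^2+O_P(kn^{-1}\log n)$. That side also contributes $O_P(k\log n)$.

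(b) In each case $E(f\mid X)=\bar f(Z)$ with $|\bar f(z)|\le C(1+|z|)$. Given $\omega^TX=w$, the law of $Z$ is $N(tw,1-t^2)$. Differentiating its density in $t$ when $|t|\le1/2$, and bounding directly otherwise, gives
$$
|E(f\mid\omega^TX=w)-Ef|\le C|t|(1+|w|)^2.
$$
Integrating over the half-space and applying Hölder's inequality proves the first bound in (A.4). The second follows from (A.2).

By (A.2), $\mathbb P_nB/q\to1$ uniformly, and the first two sample moments of $Y$ on each side are uniformly consistent. The law of $Y$ on each side is a mixture of $P_1$ and $P_2$. So with high probability, all fitted means and variances lie in a fixed compact subset of $\mathbb R\times(0,\infty)$.

Now $\Lambda_n=2\sum_jn_j\mathrm{KL}(\hat N_j\|\hat N)$, where $\hat N_j$ and $\hat N$ are the normal laws fitted to side $j$ and to the whole sample. On compact sets, this divergence is comparable to the squared distance between the vectors of first two moments. These distances equal $|\operatorname{cov}_n\{(Y,Y^2),B\}|$ divided by $\mathbb P_nB$ and by $1-\mathbb P_nB$. This proves (A.5).

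(c) The vector $\operatorname{cov}\{(Y,Y^2),B\}$ is a fixed nonzero vector times $\operatorname{cov}(B_0,B)$. For $\gamma=0$ and $r>0$, symmetry gives
$$
\operatorname{cov}(B_0,B)=E\big[1\{Z\ge|\gamma_0|\}\{\Phi(tZ/r)-\tfrac12\}\big].
$$
This has magnitude at least $c|t|$, and the bound extends to $r=0$ by continuity. Now apply (A.4) and (A.5). □

**Lemma 4.** *For every $M$, $\inf\{|\hat\gamma(\omega)|:s\le M\}\to\infty$ in probability.*

*Proof.* By Lemma 3(b), $\Lambda_n=O_P(1)$ over $s\le M$ and any bounded set of intercepts. It therefore suffices to show that $\inf_{s\le M}\max_\gamma\Lambda_n\to\infty$ in probability.

Fix an integer $m\geq2$, and put $q_k=\Phi(-k)$ and $A_{u,k}=\{x:u^Tx\ge k\}$. Replacing $\omega$ by $u$ alters a half-space by probability $O(n^{-1/2})$. By (A.5), (A.4) and (A.1), uniformly over $s\le M$ and $k=1,\dots,m$,
$$
C\sqrt{\Lambda_n(\omega,k)}\ge q_k^{-1/2}\big|\mathbb G_n\{(Y-EY)(1_{A_{u,k}}-q_k)\}\big|-CM-o_P(1),
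$$
where $C$ does not depend on $m$.

The class on the right is Donsker, and $Y$ is independent of $\Pi X$. The normalized process therefore converges weakly, in the uniform norm, to
$$
\operatorname{sd}(Y)\{\zeta_k(u)-\sqrt{q_k}\,\mathbb W(\mathbb R^d)\},\qquad\zeta_k(u)=\mathbb W(A_{u,k})/\sqrt{q_k},
$$
where $\mathbb W$ is Gaussian white noise with control measure $N(0,I_d)$. It remains to prove that $\inf_u\max_{k\le m}|\zeta_k(u)|\to\infty$ in probability as $m\to\infty$.

For fixed $u$, the conditional variance of $\zeta_k(u)$ given $\zeta_{k+1}(u),\zeta_{k+2}(u),\dots$ is $1-q_{k+1}/q_k\ge1/2$. So for each $L$ there is $\vartheta<1$ with
$$
P\Big\{\max_{k\le m}|\zeta_k(u)|\le L+1\Big\}\le\vartheta^m .
$$
Rotating $u$ into $u'$ gives $P(A_{u,k}\triangle A_{u',k})\le C\phi(k)|u-u'|$. Hence $E\{\zeta_k(u)-\zeta_k(u')\}^2\le Ck|u-u'|$. Dudley's entropy bound (van der Vaart and Wellner 1996, cor. 2.2.8) gives
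$$
\sum_{k\le m}E\sup_{|u-u'|\le m^{-4}}|\zeta_k(u)-\zeta_k(u')|\le Cm^{-1/2}\sqrt{\log m}.
$$
A union bound over an $m^{-4}$-net of the equator and Markov's inequality now yield
$$
P\Big\{\inf_u\max_{k\le m}|\zeta_k(u)|\le L\Big\}\le Cm^{4d}\vartheta^m+Cm^{-1/2}\sqrt{\log m}\to0.\qquad □
$$

**Lemma 5.** *Let $\Omega$ be a finite, possibly data-dependent, set with $\min_\Omega r=o_P(1)$. The sieve estimator $(\check\omega,\check\gamma)$ over $\Omega$ satisfies*
$$
r(\check\omega)+|\check\gamma-\gamma_0|=O_P\big(\min\nolimits_\Omega r+n^{-1}\log^7n\big).
$$
*If also $n\,r(\check\omega)/\log^7n\to\infty$ in probability, then $(\check\gamma-\gamma_0)/r(\check\omega)\to z_0$ in probability.*

*Proof.* Let $\Lambda$ be the population version of $\Lambda_n/n$. It is continuous and nonnegative, and it tends to zero uniformly as $|\gamma|\to\infty$. By Lemma 3(a) and the uniform moment consistency shown in the proof of Lemma 3(b), $\sup|\Lambda_n/n-\Lambda|=o_P(1)$.

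The difference $\Lambda(\omega_0,\gamma_0)-\Lambda(\omega,\gamma)$ is twice the mean divergence from the law of $Y\mid X$ to the normal law fitted on the side containing $X$. It vanishes only at $\pm(\omega_0,\gamma_0)$. The estimator is therefore consistent, and it suffices to work on a shrinking neighborhood of $(\omega_0,\gamma_0)$.

Evaluate the likelihoods of $B$ and $B_0$ at the normal parameters fitted for $B_0$, and then at those fitted for $B$. This places $\{\Lambda_n(\omega,\gamma)-\Lambda_n(\omega_0,\gamma_0)\}/(2n)$ between two quantities of the form $\mathbb P_n\{(B-B_0)Q(Y)\}$. Each $Q$ is a quadratic whose coefficients converge uniformly to those of $\log(dP_1/dP_2)$. By (A.3),
$$
\frac{\Lambda_n(\omega_0,\gamma_0)-\Lambda_n(\omega,\gamma)}{2n}=\{1+o_P(1)\}\{k_{12}P(B<B_0)+k_{21}P(B>B_0)\}+O_P(n^{-1}\log^7n).
$$
Put $y=\gamma-\gamma_0$ and $U=u^TX$, so that $B=1\{Z\ge(\gamma-rU)/t\}$. Conditioning on $U$ shows that the second expression in braces equals $\phi(\gamma_0)\Psi(r,y)+O(r^2+y^2)$, where
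$$
\Psi(r,y)=k_{12}E(y-rU)_++k_{21}E(rU-y)_+\asymp r+|y|.
$$
Comparison with the best direction in $\Omega$, paired with $\gamma_0$, proves the rate.

The function $\Psi$ is positively homogeneous. Also, $\Psi(1,\cdot)$ is strictly convex with derivative $k_{12}\Phi(y)-k_{21}\Phi(-y)$, which vanishes at $z_0$. Comparison with $(\check\omega,\gamma_0+z_0r(\check\omega))$ proves the last assertion. □

**Lemma 6.** *Over all $\omega$ and $|\gamma|\le M$, $\|\hat V-V\|=O_P(n^{-1/2})$ and*
$$
r\{\hat b(\omega,\gamma)\}\ge c_M\,|t(\omega)|\,r(\omega)-O_P(n^{-1/2}).
$$

*Proof.* All cell probabilities are bounded below, so the first claim follows from Lemma 2. The eigenvalue $\hat\lambda$ associated with $\hat b$ lies in $[0,1]$, and $V\hat b=\hat\lambda\hat b+O_P(n^{-1/2})$. Since $\|V\|\le1$ and $|\hat b-\omega_0|\le2r(\hat b)$, it follows that $|\Pi V\omega_0|\le3r(\hat b)+O_P(n^{-1/2})$. Now apply (4). □

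**Lemma 7.** *(a) With $\xi_n$ as in (7), $\hat\omega_{\rm SIR}-\omega_0=\xi_n+O_P(1/n)$ and $\sqrt n\,\xi_n\rightsquigarrow G$.*

*(b) If $\nu(g)<\lambda$, then $\Pi\hat b(\omega,g)=T_n(\omega)+o_P(n^{-2/3})$ over $s\le M$.*

*Proof.* (a) The slice means of $\Pi X$ are $O_P(n^{-1/2})$, and those of $Z$ are $a_h+O_P(n^{-1/2})$. Hence $\hat V_0=\lambda\omega_0\omega_0^T+O_P(n^{-1/2})$ and
$$
\Pi(\hat V_0-\lambda\hat\Sigma)\omega_0=\lambda\xi_n+O_P(1/n).\tag{A.6}
$$
The leading eigenvector is proportional to $\omega_0+\beta$, with $\beta\perp\omega_0$ and $\beta=O_P(n^{-1/2})$. Applying $\Pi$ to the eigenvalue equation gives $\beta=\xi_n+O_P(1/n)$. Finally, $a_S-\lambda Z$ is independent of $\Pi X$ and has mean zero and variance $\lambda-\lambda^2$.

(b) Put $\nu=\nu(g)$. By (5) and Lemma 2,
$$
\hat D_h=\phi(g)u+O_P(n^{-1/2}),\qquad\hat v_h=\phi(g)^2/\nu+O_P(n^{-1/2}).
$$
Hence $\hat V=\lambda\omega_0\omega_0^T+\nu uu^T+O_P(n^{-1/2})$. Since $\nu<\lambda$, again $\hat b\propto\omega_0+\beta$ with $\beta=O_P(n^{-1/2})$. By (3) and (A.6), the projected eigenvalue equation is now
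$$
(\lambda I-\nu uu^T)\beta=\lambda\xi_n+\frac{\nu}{\phi(g)}\,u\sum_h\hat p_h\,\omega_0^T\hat D_h+O_P(1/n).\tag{A.7}
$$
The slice means of $R$ and of $B-\Phi(-g)$ are $O_P(n^{-1/2})$. The sum in (A.7) therefore equals $\mathbb P_n[R\{B-\Phi(-g)\}]+O_P(1/n)$.

Since $ER=0$ and $E(RZ)=1-\lambda$, Taylor expansion gives
$$
E(RB)=E\{R\,\Phi((tZ-g)/r)\}=(1-\lambda)\phi(g)\,t+O(t^2).
$$
By (A.1) with $\delta=O(n^{-1/2})$, replacing $B$ by $1\{u^TX\ge g\}$ in the centered part costs $O_P(n^{-23/32}\sqrt{\log n})=o_P(n^{-2/3})$. Solving (A.7) with
$$
(\lambda I-\nu uu^T)^{-1}=\lambda^{-1}\Big(I+\frac{\nu}{\lambda-\nu}uu^T\Big)
$$
gives (8). □

**Lemma 8.** *Let $q=\Phi(-|\hat\gamma(\omega)|)$. There is a constant $q_*>0$ such that, over all $\omega$ with $q\le q_*$,*
$$
\sqrt n\,|\hat b(\omega,\hat\gamma(\omega))-\hat\omega_{\rm SIR}|\le O_P(q^{1/4})+o_P(1),\qquad t(\omega)=o_P(n^{-1/4}).
$$

*Proof.* Suppose first that $q<n^{-3/5}$. The $h$th term of $\hat\Delta$ is $\hat p_h\hat v_h$ times the outer square of a difference of two cell means. By Lemma 3(a),
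$$
\|\hat\Delta\|\le4\,\mathbb P_nB\,\max_i|X_i|^2=O_P(n^{-3/5}\log n)=o_P(n^{-1/2}).
$$
The fitted intercept does at least as well as the intercept zero. Lemma 3(a) and (c) therefore give $s=O_P(n^{1/5}\sqrt{\log n})$.

Suppose next that $q\ge n^{-3/5}$. The same comparison, now using Lemma 3(b), gives
$$
cs-O_P(1)\le Csq^{3/8}+O_P(q^{-1/8}).
$$
For small $q_*$, this implies $s=O_P(q^{-1/8})=O_P(n^{3/40})$. The assertion about $t$ is thus proved in both ranges.

In the second range, (A.2) shows that with high probability $\hat v_h\ge cq$ and $|\hat D_h|\le Cq^{7/8}$. Hence $\|\hat\Delta\|\le Cq^{3/4}$. Writing $\bar Z_h$ for the slice mean of $Z$,
$$
\hat p_h\,\omega_0^T\hat D_h=\operatorname{cov}_n(Z1\{S=h\},B)-\bar Z_h\operatorname{cov}_n(1\{S=h\},B).
$$
By (A.4) and the bound on $s$, $\sqrt n\,\omega_0^T\hat D_h=O_P(q^{3/8})$. Thus $\sqrt n|\hat\Delta\omega_0|=O_P(q^{7/8+3/8-1})=O_P(q^{1/4})$. Together with Lemma 7(a), this gives, in both ranges,
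$$
\sqrt n\,|\hat\Delta\,\hat\omega_{\rm SIR}|\le O_P(q^{1/4})+o_P(1).\tag{A.8}
$$

Decrease $q_*$ so that $\|\hat\Delta\|\le\lambda/4$ with high probability. Then, with high probability, all eigenvalues of $W=\hat\Sigma^{-1/2}\hat V\hat\Sigma^{-1/2}$ except the first are at most $\lambda/2$. Let $\hat\lambda_0=\lambda+o_P(1)$ be the leading SIR eigenvalue. By (3),
$$
(W-\hat\lambda_0I)\,\hat\Sigma^{1/2}\hat\omega_{\rm SIR}=\hat\Sigma^{-1/2}\hat\Delta\,\hat\omega_{\rm SIR}.
$$
Expanding in the eigenvectors of $W$ gives $|\hat b-\hat\omega_{\rm SIR}|\le C|\hat\Delta\hat\omega_{\rm SIR}|$, and (A.8) completes the proof. □
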